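\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QT}{\overline{Q_T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{\textbf{Classical solutions to first-order mean field games\\
at and beyond the critical congestion exponent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the classical well-posedness of a local first-order mean field
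game ends exactly where its ellipticity does. For the quadratic congestion model
with exponent $\alpha>0$, and an increasing, coercive, analytic coupling of
regular growth such as $\log m$, the answer is yes: there is a unique classical
solution for all admissible smooth data if and only if $\alpha\le2$. For every
$\alpha>2$ and every sufficiently short horizon, we construct a positive initial
density and a strictly increasing terminal cost that admit two smooth solutions.
For Hamiltonians of growth $\gamma>1$ the threshold is $4(\gamma-1)/\gamma$, and
only the case $\alpha=\gamma>2$ is left undecided. The endpoint follows from an
existence theorem for coercive extended mean field games with natural growth, in
which the uniform margin in the Lions--Souganidis condition is replaced by a
weaker scalar condition.
\end{abstract}

\noindent\textit{\small MSC: 35Q89, 35A02, 35J66, 35M10.}

\noindent\textit{\small Keywords: congestion; non-uniqueness; equations of mixed
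type; Bernstein method; rarefaction waves; neutral delay equations.}

\tableofcontents

\section{Introduction}

This paper is about the limits of the classical theory for the extended mean
field games system
\begin{equation}\tag{EMFG}\label{emfg}
\begin{cases}
-u_t+H(x,D_xu,m)=0 & \text{in } Q_T=\T^d\times(0,T),\\
m_t-\dv B(x,D_xu,m)=0 & \text{in } Q_T,\\
m(x,0)=m_0(x),\quad u(x,T)=g(x,m(x,T)) & \text{for } x\in\T^d,
\end{cases}
\end{equation}
where $H_m<0$, $g_m>0$, and $m_0$ is a positive probability density.

Mean field games (MFG), which correspond to $B=mH_p$, go back to Lasry and Lions
\cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. The extended system is
due to Lions and Souganidis \cite{LS}, who proved uniqueness of classical
solutions when
\begin{equation}\tag{E}\label{E}
\sigma:=-\tfrac12H_m\,(B_p+B_p^{T})-\tfrac14(B_m-H_p)\otimes(B_m-H_p)>0 .
\end{equation}
Eliminating $m$ turns \eqref{emfg} into a quasilinear equation for $u$, and
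Mu\~noz \cite{M2} observed that \eqref{E} is exactly its ellipticity. He obtained
classical solutions under growth assumptions, the coercivity condition
$H(x,p,0^+)=+\infty$, and a version of \eqref{E} with a uniform margin,
\begin{equation}\label{margin}
-4H_mB_p\ge(1+C_0^{-1})\,(B_m-H_p)\otimes(B_m-H_p).
\end{equation}
We ask whether well-posedness ends exactly where ellipticity does. The question
has two halves: does existence survive the loss of the margin, and is uniqueness
really lost together with \eqref{E}?

The test case is the congestion model of Lions \cite{Lions},
\begin{equation}\tag{C}\label{C}
H=\frac{h(p)}{(m+c_0)^\alpha}-V(x)-f(m),\qquad B=mH_p,\qquad
h(p)=\frac1\gamma\,(c_1+|p|^2)^{\gamma/2}.
\end{equation}
Here $\gamma>1$, $\alpha>0$, $c_0\ge0$ and $c_1>0$; when $\gamma=2$ we also allow
$c_1=0$. If $f'>0$, then \eqref{E} holds everywhere exactly when
\[
\alpha\le\alpha_*:=\frac{4(\gamma-1)}{\gamma},
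\]
whereas \eqref{margin} requires $\alpha<\alpha_*$.

Let us recall what is known. Classical solutions below the critical exponent are
the subject of \cite{M2}, which extends the theory for separated Hamiltonians of
\cite{Lions,M1} (see also \cite{P}). Mimikos-Stamatopoulos and Mu\~noz \cite{MM}
removed the coercivity in one dimension, still under \eqref{margin}. For the
viscous model with $\gamma\le2$, Achdou and Porretta \cite{AP} proved existence
and uniqueness of weak solutions for $\alpha\le\alpha_*$, except in the singular
case $\gamma=\alpha=2$, $c_0=0$. Weak solutions of monotone non-separable
first-order systems are constructed in \cite{GU}. That the bound on $\alpha$ is
needed for uniqueness has been expected since Lions' lectures (see
\cite[Section~2]{AP}), but we know of no proof for the problem \eqref{emfg},
\eqref{C}. The standard examples of non-uniqueness, such as \cite{BF,CT}, use
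couplings that are not increasing.

Our main result follows. Assumption (D) asks for smooth data, and (F) is
satisfied by $f=\log m$ and by $f=m^k-m^{-l}$ with $k,l>0$. Both are stated in
Section~\ref{sec:ass}.

\begin{thm}\label{thm:main}
Let $d\ge1$, let $H$ and $B$ be given by \eqref{C}, and assume \textup{(F)}.
\begin{itemize}
\item[\textup{(i)}] Let $\alpha\le\alpha_*$. For every $V\in C^\infty(\T^d)$ and
all $(T,m_0,g)$ satisfying \textup{(D)}, \eqref{emfg} has a unique classical
solution, and this solution is smooth in $\QT$.
\item[\textup{(ii)}] Let $\alpha>\alpha_*$ and $V\equiv0$, and exclude the case
$\alpha=\gamma>2$. There is $T_0>0$ such that, for each $T\in(0,T_0)$, one can
find $(m_0,g)$ satisfying \textup{(D)} for which \eqref{emfg} has two smooth
solutions with different, positive densities.
\end{itemize}
In particular, for $1<\gamma\le2$, the system has exactly one classical solution
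for all such $(V,T,m_0,g)$ if and only if $\alpha\le\alpha_*$.
\end{thm}

In (ii) the running cost and the terminal cost both increase strictly with the
density, and a short horizon does not restore uniqueness uniformly in the data.
The new case of (i) is $\alpha=\alpha_*$. It is a consequence of the next result,
where (H) collects coercivity and natural growth conditions. Condition (R) is a
scalar substitute for \eqref{margin}. It asks for quantitative ellipticity in the
direction of $Du$ only, and it allows a margin that tends to zero, provided it
does so more slowly than $1/|p|$.

\begin{thm}\label{thm:ex}
Assume \textup{(D)}, \textup{(H)}, \eqref{E} and \textup{(R)}. Then \eqref{emfg}
has a unique classical solution, and this solution is smooth in $\QT$.
\end{thm}

We now comment on the proofs. Theorem~\ref{thm:ex} follows the scheme of
\cite{M1,M2}: a Bernstein estimate and the method of continuity. In \cite{M2} the
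margin is used to absorb the derivatives of the coefficients one by one. We keep
$\sigma$ in one piece instead, and control its derivative through Oleinik's
inequality \cite{OR}, which needs only $\sigma\ge0$. As in the separated case
\cite{Lions,M1,P}, the Bernstein function is built from the Hamiltonian. Here we
freeze it at a density below all the boundary values of $m$, which keeps the
maximum point away from small densities.

Most of the work goes into Theorem~\ref{thm:main}(ii), which does not follow from
the loss of ellipticity alone. A periodic $u$ has critical points at every time,
and near them the system is elliptic for every $\alpha$. There is thus no
everywhere hyperbolic solution from which to bifurcate. Moreover, the
linearization at a constant hyperbolic state still has a positivity property, in
the spirit of \cite{ANP}. We show that a strong rarefaction wave destroys this
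property, and we use a neutral delay equation to turn the resulting change of
sign into a periodic solution of the linearized problem. Hyperbolic structure in
one-dimensional congestion models was used, for the forward-forward problem, by
Gomes and Sedjro \cite{GS}.

Some questions remain. We do not know what happens when $\alpha=\gamma>2$, where
the characteristic family that we use is linearly degenerate at leading order. We
also do not know whether (ii) holds for long horizons or for an open set of data,
or whether (R) can be removed from Theorem~\ref{thm:ex}.

\subsection*{Notation}
Subscripts denote derivatives, and $Du=(D_xu,u_t)$. For symmetric matrices we
write $A:X=\tr(AX)$, $A[\xi,\eta]=A\xi\cdot\eta$ and $A[\xi]=A[\xi,\xi]$. A
classical solution is a pair $(u,m)\in C^2(\QT)\times C^1(\QT)$ with $m>0$, and
smooth means $C^\infty$. The positive constants $c$ and $C$ may change from line
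to line.

\section{Assumptions}\label{sec:ass}

For general $H$ and $B$, we set
\[
Z=\tfrac12(B_m+H_p),\qquad b=-H_x\cdot B_m+H_m\dv_xB,\qquad
\cE=(Z\cdot p-H)^2+\sigma[p].
\]
We fix $\gamma>1$ and a continuous non-increasing function
$\psi:(0,\infty)\to(0,\infty)$, and write
\[
K=\psi(m)|p|^\gamma,\qquad \Pi=-mH_m .
\]
The symbol $\cD$ stands for any scaled derivative
$|p|^{|j|}m^{l}\partial_x^{i}\partial_p^{j}\partial_m^{l}$, of order
$|i|+|j|+l\ge0$.

\begin{itemize}
\item[(D)] (Data) $T>0$, $m_0$ is a smooth positive probability density on
$\T^d$, $g$ is smooth on $\T^d\times(0,\infty)$, $g_m>0$, and the range of
$g(x,\cdot)$ does not depend on $x$.

\item[(H)] (Coercivity and growth) $H$ and $B$ are smooth on
$\T^d\times\R^d\times(0,\infty)$, $H$ is convex in $p$, $H_m<0$, and
$H(x,p,\cdot)$ maps onto $\R$. At $p=0$ we have $|b|\le C(1+|H|)$. For each
$\delta>0$ there is $C$ such that, on $\{|p|\ge1,\ m\ge\delta\}$,
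\begin{gather}
\psi(m)\le C\psi(2m),\qquad K\le C\Pi,\qquad |p|^2H_{pp}\ge C^{-1}KI,
\tag{H1}\label{H1}\\
|p||\cD H_p|\le CK,\qquad m|\cD H_m|\le C\Pi,\qquad |p||\cD B|\le CmK,
\tag{H2}\label{H2}\\
|H_x|+|H_{xx}|\le C(1+\Pi+|H|).\tag{H3}\label{H3}
\end{gather}
In \eqref{H2}, $\cD$ has order at most two in the first two inequalities and at
most three in the last.

\item[(R)] (Ellipticity along the gradient) For each $\delta>0$,
\[
\frac{|p|\,(1+\cE)}{K\,\Pi}\to\infty\quad\text{as }|p|\to\infty,
\quad\text{uniformly on }\{m\ge\delta,\ H\ge-1/\delta\}.
\]

\item[(F)] (Coupling in \eqref{C}) $f:(0,\infty)\to\R$ is real analytic and onto,
$f'>0$, and
\[
m|f''|+m^2|f'''|\le Cf',\qquad f\le Cm^{1+\alpha/\gamma}f'\qquad\text{for }m\ge1.
\]
\end{itemize}
Analyticity is used only in Theorem~\ref{thm:main}(ii), and it is the only part
of (F) used there.

We record two consequences of (H). Integrating \eqref{H1} and \eqref{H2} along
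rays and using \eqref{H3}, we find that, for $|p|\ge1$ and $m$ in a compact
subset of $(0,\infty)$,
\begin{equation}\label{cpt}
\begin{gathered}
|H|+|H_m|+|H_x|+|H_{xx}|+|p|(|H_p|+|H_{xp}|)\le C|p|^\gamma,\\
-H_m\ge c|p|^\gamma,\qquad \min(H,\ H_p\cdot p-H)\ge c|p|^\gamma-C .
\end{gathered}
\end{equation}
Next, convexity gives $H\le H(x,0,m)+CK$ on $\{|p|\ge1,\ m\ge\delta\}$. Since
$H(x,0,m)$ decreases to $-\infty$ uniformly in $x$, a lower bound on $H$ forces a
positive lower bound on $K$. Therefore
\begin{equation}\label{HK}
1+|H|\le CK\le C\Pi\qquad\text{on }\{|p|\ge1,\ m\ge\delta,\ H\ge-1/\delta\}.
\end{equation}

\begin{rem}
If \eqref{margin} holds and $|p|^2B_p\ge cmKI$, as in \cite{M2}, then
$\cE\ge cK\Pi$ and (R) follows. On the other hand, (H) corresponds to the case
$\gamma_1=\gamma$ of \cite{M2} and involves more derivatives, so
Theorem~\ref{thm:ex} does not contain the theorem proved there. Condition (R) is
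not a consequence of (H) and \eqref{E}: it fails for $H=|p|^2/m-\log m$, $B=p$,
where $\cE=(\log m)^2+|p|^2/m$.
\end{rem}

\section{A priori estimates and classical solutions}\label{sec:ex}

\subsection{The quasilinear equation}

We assume (D), (H), \eqref{E} and (R). Given $u$, define $m$ by
$u_t=H(x,D_xu,m)$. Multiplying the continuity equation by $H_m$ and eliminating
$Dm$, one obtains $A:D^2u=b$, where
\[
A=(Z,-1)\otimes(Z,-1)+\begin{pmatrix}\sigma&0\\0&0\end{pmatrix}
\]
and all coefficients are evaluated at $(x,D_xu,m)$; see
\cite[Proposition~3.1]{M2}. Note that $A>0$, $A[(0,1)]=1$ and $A[Du]=\cE$.

Define $m^*(x)$ by $H(x,0,m^*(x))=0$. For $\vartheta\in[0,1]$, let
\[
m_0^\vartheta=\vartheta m_0+(1-\vartheta)m^*,\qquad
g^\vartheta=\vartheta g+(1-\vartheta)\log(m/m^*),
\]
and consider the problems
\begin{equation}\tag{Q$_\vartheta$}\label{Q}
A:D^2u=\vartheta b\ \text{ in }Q_T,\qquad m=m_0^\vartheta\ \text{ at }t=0,\qquad
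u=g^\vartheta(x,m)\ \text{ at }t=T .
\end{equation}
For $\vartheta=1$ this is \eqref{emfg}, and for $\vartheta=0$ it is solved by
$u\equiv0$. In the next two subsections $u\in C^3(\QT)$ solves \eqref{Q}, and
constants depend neither on $u$ nor on $\vartheta$.

\subsection{Estimates for the solution and the terminal density}

The first estimate is that of \cite[Lemma~3.2]{M2}. We include its short proof.

\begin{lem}\label{lem:C0}
We have $|u|\le C$ in $\QT$ and $c\le m\le C$ on $\partial Q_T$.
\end{lem}

\begin{proof}
Consider a maximum point of $u+e^{Mt}$. There $D_xu=0$. If the point is interior,
then $H=u_t=-Me^{Mt}$ and
\[
0\ge\vartheta b+M^2e^{Mt}\ge M^2e^{Mt}-C(1+Me^{Mt}).
\]
If it lies on $\{t=0\}$, then $H(x,0,m_0^\vartheta)\le-M$. Both are impossible
for a large fixed $M$. The point is therefore some $(x_1,T)$, where
$H(x_1,0,m)\ge-Me^{MT}$, and hence $m(x_1,T)\le M_1$ for a constant $M_1$. This
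bounds $u$ from above, and gives $g^\vartheta(x,m(x,T))\le g^\vartheta(x_1,M_1)$
for all $x$. By (D) and compactness, there is $M_2$ with
$\min g^i(\cdot,M_2)\ge\max g^i(\cdot,M_1)$ for $i=0,1$. Thus
$m(\cdot,T)\le M_2$. The lower bounds follow in the same way from $u-e^{Mt}$.
\end{proof}

\subsection{The gradient estimate without a margin}

We use the following local form of Oleinik's inequality \cite{OR}.

\begin{lem}\label{lem:ol}
Let $S$ be a $C^2$ function on $[-1,1]$ with values in the non-negative symmetric
$d\times d$ matrices, and suppose that $|S|,|S''|\le N$. For every symmetric $X$,
\[
|S'(0):X|\le C_d\big(N\tr(XS(0)X)\big)^{1/2}.
\]
\end{lem}

\begin{proof}
For $|\xi|=1$, the function $\phi=S[\xi]$ is non-negative, so
$|\phi'(0)|\le\phi(0)/r+Nr/2$ for $0<r\le1$. Hence
$|\phi'(0)|\le2\sqrt{N\phi(0)}$. Take an orthonormal basis $(e_i)$ in which
$S(0)=\mathrm{diag}(s_i)$. Applying the last inequality to the directions
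$e_i\pm e_j$ gives $|S'_{ij}(0)|\le C\sqrt{N(s_i+s_j)}$. We conclude by the
Cauchy--Schwarz inequality, since $\sum(s_i+s_j)X_{ij}^2=2\tr(XS(0)X)$.
\end{proof}

\begin{lem}\label{lem:grad}
We have $|Du|\le C$ in $\QT$.
\end{lem}

\begin{proof}
Fix $\delta>0$ such that $m\ge2\delta$ on $\partial Q_T$, and set
\[
\Phi(x,p)=H(x,p,\delta),\qquad L^\gamma=\max_{\QT}\Phi(x,D_xu)^+ .
\]
By \eqref{cpt}, there is $c\in(0,1)$ such that $-C\le u_t\le(1-c)\Phi+C$ on
$\partial Q_T$. The function $u_t$ solves a linear elliptic equation with no term
of order zero, so
\begin{equation}\label{ut}
-C\le u_t\le(1-c)L^\gamma+C\qquad\text{in }\QT .
\end{equation}
It is therefore enough to bound $L$. Let $N=1+\max|u|$ and
$\tilde u=u+N(2t/T-1)$, so that $\tilde u\le-1$ at $t=0$ and $\tilde u\ge1$ at
$t=T$. For a constant $\Lambda\ge1$ to be chosen, put
\[
v=\Phi(x,D_xu)+\frac k2(\tilde u^2+t^2),\qquad k=\Lambda L^{\gamma-1}.
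\]
Below, $c$ and $C$ do not depend on $\Lambda$, and $L$ is assumed large in terms
of $\Lambda$. We work at a maximum point $(x_0,t_0)$ of $v$, and write $p=D_xu$.
There $\Phi\ge L^\gamma-Ck$, so $cL\le|p|\le CL$. Moreover, \eqref{ut} gives
$H(x_0,p,m)=u_t<\Phi=H(x_0,p,\delta)$, that is, $m>\delta$.

\medskip\noindent\textbf{Case 1: $t_0\in\{0,T\}$.} Let
$\mathcal T=-\partial_t+H_p\cdot D_x$. Since $\mathcal TD_xu=-H_x-H_mD_xm$,
\[
\mathcal Tv=H_p\cdot\Phi_x-\Phi_p\cdot H_x-H_m\Phi_p\cdot D_xm
+k\tilde u\,(H_p\cdot p-H-2N/T)-kt .
\]
If $t_0=0$, then $D_xm$ is bounded, and \eqref{cpt} gives
$0\le\mathcal Tv\le(C-c\Lambda)L^{2\gamma-1}$. If $t_0=T$, then
$D_xm=(p-g_x^\vartheta)/g_m^\vartheta$ and
$\Phi_p\cdot(p-g^\vartheta_x)\ge cL^\gamma-CL^{\gamma-1}>0$. The third term is
then positive, and $0\ge\mathcal Tv\ge(c\Lambda-C)L^{2\gamma-1}$. We fix
$\Lambda$ so large that neither inequality can hold.

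\medskip\noindent\textbf{Case 2: $0<t_0<T$.} By \eqref{ut} and $m>\delta$, the
bounds \eqref{HK} hold at our point. Let a dot denote the total derivative in the
spatial direction $\dot x=\Phi_p$. From $Dv=0$ and $u_t=H$ we obtain
\[
\dot p=-\Phi_x-k\tilde up,\qquad \dot u_t=-k(\tilde u\tilde u_t+t),\qquad
H_m\dot m=\dot u_t-H_x\cdot\dot x-H_p\cdot\dot p .
\]
Hence, by \eqref{cpt}, \eqref{HK}, \eqref{H2} and \eqref{H3},
\begin{equation}\label{dot}
|\dot x|+\frac{|\dot p|}{|p|}+\frac{|\dot m|}{m}\le C_1k .
\end{equation}
Set $X=D^2_{xx}u$ and
\[
\omega=\frac{\sqrt{K\Pi}}{L},\qquad
G=\sum_{i=1}^dA[Du_{x_i}]=|XZ-D_xu_t|^2+\tr(X\sigma X).
\]
The growth assumptions and \eqref{dot} give
\[
|Z|\le C\omega,\quad|\dot Z|\le Ck\omega,\quad|\sigma|\le C\omega^2,\quad
|b|\le CL\omega^2,\quad|\dot b|\le CkL\omega^2 .
\]
On the segment $(x_0,p,m)+\frac{r}{2C_1k}(\dot x,\dot p,\dot m)$, $|r|\le1$, the
quantities $|p|$ and $m$ stay within a factor $2$ of their values at $r=0$. By
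\eqref{H1} and \eqref{H2}, $K$ and $\Pi$ stay within a bounded factor. Thus
$\sigma$ and its second derivative in $r$ are bounded by $C\omega^2$ on this
segment, and Lemma~\ref{lem:ol} yields $|\dot\sigma:X|\le Ck\omega\sqrt G$.
Consequently
\begin{equation}\label{Adot}
|\dot A:D^2u|=|2\dot Z\cdot(XZ-D_xu_t)+\dot\sigma:X|\le Ck\omega\sqrt G .
\end{equation}
Differentiating \eqref{Q}, and summing over $1\le i,j\le d$, we have
\begin{multline*}
0\ge A:D^2v=\Phi_{p_ip_j}A[Du_{x_i},Du_{x_j}]+2\Phi_{p_ix_j}A[Du_{x_i},e_j]
+\Phi_{x_ix_j}A_{ij}\\
+\vartheta\dot b-\dot A:D^2u+k\big(A[D\tilde u]+1+\vartheta\tilde ub\big).
\end{multline*}
The first term on the right is at least $cL^{\gamma-2}G$. Since
$A[e_j]\le C\omega^2$, the next two are bounded by $Ck\omega\sqrt G$ and
$CkL\omega^2$. Also $\cE=A[Du]\le2A[D\tilde u]+C$. Using \eqref{Adot} and Young's
inequality, we arrive at
\[
ck(1+\cE)\le-cL^{\gamma-2}G+Ck\omega\sqrt G+CkL\omega^2\le C\Lambda kL\omega^2 .
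\]
Thus $|p|(1+\cE)\le C\Lambda K\Pi$, and (R) bounds $|p|$, and therefore $L$.
\end{proof}

\subsection{Classical solutions}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Uniqueness is the result of \cite{LS}. For existence we argue as in \cite{M1,M2}.
Fix $s\in(0,1)$. By Lemmas~\ref{lem:C0} and~\ref{lem:grad}, $(u,Du)$ stays in a
fixed compact set. On it the equation in \eqref{Q} is smooth and uniformly
elliptic, and the boundary conditions are smooth and uniformly oblique. In this
situation a $C^1$ bound implies a H\"older bound for $Du$ in $\QT$
\cite[Lemma~2.3]{Li84}, and then bounds in $C^{3,s}(\QT)$ and in all higher
norms, by Schauder theory \cite{Li82,GT}. Hence the set of $\vartheta$ for which
\eqref{Q} has a $C^{3,s}$ solution is closed, and such solutions are smooth.

The linearization of \eqref{Q} is an elliptic operator with no term of order
zero. Up to non-vanishing factors, its boundary operators are
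\[
w_t-H_p\cdot D_xw\ \text{ at }t=0,\qquad
w+\frac{g_m^\vartheta}{|H_m|}(w_t-H_p\cdot D_xw)\ \text{ at }t=T .
\]
It is injective by the strong maximum principle and Hopf's lemma, and hence
invertible by the Fredholm alternative \cite[Section~6.7]{GT}. So the same set is
open. It contains $0$, and therefore $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Take $\psi=(m+c_0)^{-\alpha}$, and let $a=\alpha m/(m+c_0)\le\alpha_*$. Then
$\Pi=a\psi h+mf'$, $a$ is bounded below on $\{m\ge\delta\}$, and $b=0$ at $p=0$.
Thus (H) follows from (F). The convexity of $h^{1/\gamma}$ means that
$4h\,h_{pp}\ge\alpha_*\,h_p\otimes h_p$. Hence
\[
\sigma=a\psi^2\Big(h\,h_{pp}-\frac a4h_p\otimes h_p\Big)+m\psi f'h_{pp}
\ge\frac{a(\alpha_*-a)}4\psi^2h_p\otimes h_p+m\psi f'h_{pp}>0,
\]
which is \eqref{E}.

It remains to check (R). On $\{m\ge\delta,\ H\ge-1/\delta\}$ we have
$f(m)\le CK+C$ for $|p|\geq1$, so $K\to\infty$ uniformly as $|p|\to\infty$.
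Furthermore $\Pi\le C(K+mf')$, and
\[
\cE\ge\Big(\big(1-\tfrac a2-\tfrac1\gamma+o(1)\big)K+f\Big)^2
+c(\alpha_*-a)K^2+cKmf' .
\]
In view of the last term, it suffices to prove that $|p|\cE/K^2\to\infty$.
Suppose that this quotient is bounded along a sequence with $|p|\to\infty$. Then
$\cE/K^2\to0$, which forces $a\to\alpha_*$ and $f/K\to1-1/\gamma$. In particular
$m\to\infty$, and (F) gives
\[
\frac{|p|\cE}{K^2}\ge c|p|\frac{mf'}{f}\ge c|p|m^{-\alpha/\gamma}
\ge cK^{1/\gamma}\to\infty,
\]
a contradiction.
\end{proof}

\section{Non-uniqueness beyond the critical exponent}\label{sec:non}

We now assume the hypotheses of Theorem~\ref{thm:main}(ii). The notation of this
section is independent of that of Section~\ref{sec:ex}. Since our solutions will
depend only on $x_1$ and $t$, we may take $d=1$. With $U=(p,m)$ and $p=u_x$, the
equations read
\begin{equation}\label{sys}
U_t=J(U)U_x,\qquad J=\begin{pmatrix}H_p&H_m\\B_p&B_m\end{pmatrix},\qquad B_p>0 .
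\end{equation}
A state $U$ is \emph{hyperbolic} if $J(U)$ has real eigenvalues
$\lambda_-<\lambda_+$. At such a state we set
\[
\ell=\lambda_+-\lambda_-,\qquad\beta=\frac{\ell}{B_p},\qquad
\theta=\frac{H_p-\lambda_+}{\ell}.
\]
The $\pm$characteristics are the curves $\dot x=-\lambda_\pm$. We use the
classical theory of strictly hyperbolic systems in one space variable: local
existence of smooth solutions, uniqueness in domains of dependence, stability,
smooth dependence on parameters, and Riemann's representation formula
\cite[Chapter~V]{CH}.

\subsection{An overview of the construction}

Since $g$ is ours to choose, it is enough to find two solutions of the equations
with the same initial density, such that $(m_1-m_2)/(u_1-u_2)$ extends to a
smooth positive function at time $T$. The main task is the linear version of this
problem. We look for a periodic solution $(v,\mu)\not\equiv0$ of the linearized
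equations, with $\mu=0$ at $t=0$ and $\mu=\kappa v$ at $t=T$, for some function
$\kappa>0$.

For small $T$, an increasing exponential $v(\cdot,0)$ gives $v,\mu>0$ at time
$T$, whatever the type of the system. This handles all of the circle except for a
short arc, across which $v$ has to come back down. On that arc we make the
solution hyperbolic and magnify $(x,t)$ by $1/T$. The condition $\mu=\kappa v$
then becomes a delay equation in space. At a constant state, its positive
increasing solutions remain positive and increasing. A rarefaction wave can
reverse their sign (Proposition~\ref{prop:wave}). Between the solutions that end
up positive and those that end up negative lies one that decays
(Proposition~\ref{prop:decay}), and it allows us to close the circle.

\subsection{The linearized problem}

A \emph{background} is a smooth solution $\bar U$ of \eqref{sys} in
$\R\times[0,1]$ that takes hyperbolic values, and is constant for $x\ll0$ and for
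$x\gg0$. Given $w\in C^\infty(\R)$, let $(v,\varphi)$ solve
\[
\binom v\varphi_t=J(\bar U)\binom v\varphi_x,\qquad(v,\varphi)|_{t=0}=(w,0),
\]
and let $\mu=\varphi_x$. Then $(v,\mu)$ is the first variation of $(u,m)$ when
$u(\cdot,0)$ is perturbed by $w$ and $m(\cdot,0)$ is fixed. We write $v(y)$ and
$\mu(y)$ for the values at $(y,1)$, and $X_-(y)<X_+(y)$ for the initial points of
the two characteristics through $(y,1)$. The maps $X_\pm$ are increasing
diffeomorphisms of $\R$. For $\kappa\in C^\infty(\R)$ we define
\[
\cL_\kappa w(y)=\mu(y)-\kappa(y)v(y).
\]
In a region where $\bar U$ is constant, the functions
\begin{equation}\label{q}
q_+=v_x-\theta\beta\mu,\qquad q_-=v_x-(1+\theta)\beta\mu
\end{equation}
are constant along the $+$ and $-$characteristics, respectively. If $\bar U$ is
constant in the triangle of dependence of $(y,1)$, then
\begin{equation}\label{dal}
v(y)=(1+\theta)w(y+\lambda_+)-\theta w(y+\lambda_-),\qquad
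\beta\mu(y)=w'(y+\lambda_+)-w'(y+\lambda_-).
\end{equation}
If, in addition, $\theta>0$, it follows that
\begin{equation}\label{pos}
w,\,w',\,w''>0\ \text{ on }[y+\lambda_-,y+\lambda_+]
\quad\Longrightarrow\quad v(y)>0\ \text{ and }\ \mu(y)>0 .
\end{equation}

\begin{lem}\label{lem:cont}
Let $\bar U$ be a background, $\kappa\in C^\infty(\R)$ and $y_*\in\R$.
\begin{itemize}
\item[\textup{(a)}] If $F\in C^\infty(\R)$ vanishes on $(-\infty,y_*]$, then
$\cL_\kappa w=F$ has a unique smooth solution that vanishes near $-\infty$, and
this solution vanishes on $(-\infty,X_+(y_*)]$. It depends continuously on
$J(\bar U)$ and $\kappa$, in $C^\infty_{\rm loc}$. Its restriction to
$(-\infty,X_+(y)]$ is determined by $F$ and $\kappa$ on $(-\infty,y]$, and by
$\bar U$ to the left of the $+$characteristic through $(y,1)$.
\item[\textup{(b)}] There is a smooth $w$ with $\cL_\kappa w=0$ and
$v(y_*)\ne0$.
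\end{itemize}
\end{lem}

\begin{proof}
Riemann's formula has the form
\[
(v,\varphi)(y)=\sum_\pm E_\pm(y)\,w(X_\pm(y))
+\int_{X_-(y)}^{X_+(y)}\mathcal R(y,z)w(z)\,dz,
\]
with $E_\pm$ and $\mathcal R$ smooth. Here $E_\pm(y)$ lies in the $\pm$eigenspace
of $J$ at $(y,1)$. It is obtained by transporting the $\pm$component of $(1,0)$
along the characteristic, through a scalar linear homogeneous equation. Since
$B_p\ne0$, the vector $(1,0)$ is never an eigenvector. Thus $E_\pm\ne0$, and its
second component does not vanish. Differentiating, we get
\[
\cL_\kappa w(y)=\sum_\pm\big(e_\pm(y)w'(X_\pm(y))+\tilde e_\pm(y)w(X_\pm(y))\big)
+\int_{X_-(y)}^{X_+(y)}\tilde{\mathcal R}(y,z)w(z)\,dz,
\]
with smooth coefficients and $e_\pm\ne0$. As $X_+-X_-\ge c$, the equation
$\cL_\kappa w=F$ is, on successive intervals of fixed length, a linear Volterra
integro-differential equation for $w\circ X_+$ in which the terms at $X_-$ are
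already known. This proves (a). The same argument applies from right to left.

For (b), let $0\le\chi\le1$ be smooth, with $\chi=0$ on $(-\infty,y_*-\eps]$ and
$\chi=1$ on $[y_*,\infty)$. Solve $\cL_\kappa w^+=\chi\kappa$ from the left, and
$\cL_\kappa w^-=(1-\chi)\kappa$ from the right. Since $\cL_\kappa1=-\kappa$, the
function $w=1+w^++w^-$ satisfies $\cL_\kappa w=0$. On $[X_-(y_*),X_+(y_*)]$ we
have $w^-=0$ and, by Gronwall's inequality, $w^+=O(\eps)$. Hence
$v(y_*)=1+O(\eps)$.
\end{proof}

From now on, ``the solution of $\cL_\kappa w=F$'' is the one given by (a).

\subsection{A rarefaction wave that reverses the sign}

Superscripts $l$ and $r$ refer to the constant states on the left and on the
right of a background.

\begin{prop}\label{prop:wave}
There exist a background $\bar U$, numbers $z_1>0$ and $y_1$, and a function
$0\le F\in C_c^\infty(\R)$, $F\not\equiv0$, such that:
\begin{itemize}
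\item[\textup{(a)}] $\bar U=U^l$ for $x+\lambda_+^lt\le0$ and $\bar U=U^r$ for
$x+\lambda_+^rt\ge z_1$, with $\theta^l,\theta^r>0$;
\item[\textup{(b)}] $y+\lambda_+^l<-4\ell^l$ on the support of $F$, and
$y_1+\lambda_+^r>z_1$;
\item[\textup{(c)}] the solution of $\cL_0w=F$ satisfies $v(y_1)<0$.
\end{itemize}
\end{prop}

\begin{proof}
In the first three steps we treat the homogeneous model
$H=p^\gamma m^{-\alpha}/\gamma$, $B=p^{\gamma-1}m^{1-\alpha}$, in the region
$p>0$.

\medskip\noindent\textbf{Step 1: simple waves.} In the variables
$(\log p,\log m)$, the matrix of \eqref{sys} is
\[
H_p\begin{pmatrix}1&-\alpha/\gamma\\ \gamma-1&1-\alpha\end{pmatrix}.
\]
Its eigenvalues are $\lambda_\pm=\nu_\pm H_p$, where the numbers $1-\nu_\pm$ are
the roots of $\xi^2-\alpha\xi+\alpha\alpha_*/4$. Since $\alpha>\alpha_*$, we have
$\nu_-<\nu_+<1$. Thus every state is hyperbolic, and
$\theta=(1-\nu_+)/(\nu_+-\nu_-)$ is a positive constant. Moreover $\nu_+=0$ only
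when $\alpha=\gamma>2$, which we have excluded.

The eigenvectors are $(n_\pm,1)$, with $n_\pm=\alpha/(\gamma(1-\nu_\pm))$. The
Riemann invariants $R_\pm=\log p-n_\mp\log m$ satisfy
\begin{equation}\label{riem}
\partial_tR_\pm=\lambda_\pm\partial_xR_\pm,\qquad
\log H_p=(\gamma-1)\big((1+\theta)R_--\theta R_+\big).
\end{equation}
Let $s(z)$ be smooth and non-decreasing, with $s=0$ for $z\le0$ and $s$ constant
for large $z$. Take the initial datum defined by $R_-=0$ and $\log m=s/\nu_+$.
Along it,
\begin{equation}\label{wave}
\omega(z):=-\frac{d\lambda_+}{dz}=\theta\ell s'\ge0,\qquad
p\,\ell=(\nu_+-\nu_-)\,e^{\alpha s/(1-\nu_+)} .
\end{equation}
The lines $x=z-\lambda_+(z)t$ do not meet, and we obtain a background by taking
$\bar U$ constant along each of them. In the coordinates $(z,t)$, the
$-$characteristics satisfy $\ell\,dt=(1+\omega t)\,dz$, that is,
\begin{equation}\label{cross}
\frac{d}{dz}\big(te^{-\theta s}\big)=\frac{e^{-\theta s}}{\ell}>0 .
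\end{equation}

Let $r_\pm=v_x/p-n_\mp\mu/m$ be the first variations of $R_\pm$. We linearize
\eqref{riem}, using $\partial_xR_-=0$ and
$\partial_x\lambda_+=-\omega/(1+\omega t)$. We find that $r_-$ is constant along
the $-$characteristics, and that
\[
\frac d{dt}\big((1+\omega t)r_+\big)=\frac{1+\theta}{\theta}\,\omega\,r_-
\]
along the $+$characteristics. At $t=0$, both $r_\pm$ equal $\eta:=w'/p$. If
$\mu(y)=0$, then $r_+=r_-=v_x/p$ at $(y,1)$. For such $y$, and $z=X_+(y)$, we
therefore have
\begin{align}
v'(y)&=p(y,1)\,\eta(X_-(y)),\label{vprime}\\
\eta(z)&=(1+\omega(z))\,\eta(X_-(y))
-\frac{1+\theta}{\theta}\,\omega(z)\int_0^1r_-(z-\lambda_+(z)t,t)\,dt .
\label{eta}
\end{align}
The integrand in \eqref{eta} runs through the values of $\eta$ on $[X_-(y),z]$.

\medskip\noindent\textbf{Step 2: creating a negative slope.} Choose $s$ with
$s'>0$ on $(0,1)$. Choose $F\ge0$, $F\not\equiv0$, with $F(\cdot-\lambda_+^l)$
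supported in $(-5\ell^l,-4\ell^l)$, and let $\cL_0w=F$. By \eqref{dal},
\begin{equation}\label{per}
w'(z)=\beta^l\sum_{j\ge0}F(z-\lambda_+^l-j\ell^l)\qquad\text{for }z\le0 .
\end{equation}
So on $[-\ell^l,0]$ the function $\eta$ is non-negative, is not identically zero,
and vanishes near $-\ell^l$. Take $z=X_+(y)\in(0,1)$ so small that $\eta=0$ on
$[-\ell^l,X_-(y)]$. If $\eta$ were non-negative on $[0,z]$, then \eqref{eta}
would give $\eta(z)<0$, a contradiction. Hence there are $\eta_0>0$ and an
interval $[z_0-\delta,z_0]\subset(0,1)$ on which $\eta\le-\eta_0$. After
decreasing $\delta$, the $-$characteristic from $z_0-\delta$ meets the
$+$characteristic from $z_0$ at a time $t_0\in(0,1)$.

\medskip\noindent\textbf{Step 3: amplifying it.} We keep $s$ on $(-\infty,z_0]$
and redefine it to the right. We let it increase to a value
\[
s^r>s_*:=s(z_0)+\theta^{-1}\log(1/t_0)
\]
on $[z_0,z_1]$, where $z_1=z_0+\eps$ and $\eps\le1$, and remain equal to $s^r$
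afterwards. By Lemma~\ref{lem:cont}(a), this changes neither $\eta$ on
$(-\infty,z_0]$ nor $v$ on $(-\infty,y_0]$, where $y_0=X_+^{-1}(z_0)$. Set
\[
y'=X_-^{-1}(z_0-\delta),\qquad y''=X_+^{-1}(z_1),\qquad y_1=X_-^{-1}(z_0).
\]
By \eqref{cross}, the value of $s$ at $(y',1)$ is at most $s_*$. Hence $y'<y''$,
and both the length of $[y_0,y']$ and the values of $p(\cdot,1)$ on it are
bounded independently of $s^r$ and $\eps$. By \eqref{vprime}, $v(y')\le C$ with
$C$ independent of $s^r$ and $\eps$.

Now fix $s^r$. By \eqref{cross}, the $-$characteristic from $z_0$ leaves the wave
at a time $O(\eps)$. Thus $y_1-y''\to\ell^r$ as $\eps\to0$, and we choose $\eps$
with $y_1-y''\ge\ell^r/2$. On $[y',y_1]$ we have $v'\le-\eta_0\,p(\cdot,1)$, and
$p(\cdot,1)=p^r$ on $[y'',y_1]$. Using \eqref{wave},
\[
v(y_1)\le C-\tfrac12\eta_0\,p^r\ell^r
=C-\tfrac12\eta_0(\nu_+-\nu_-)\,e^{\alpha s^r/(1-\nu_+)},
\]
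which is negative for large $s^r$. This proves the proposition for the
homogeneous model.

\medskip\noindent\textbf{Step 4: the model \eqref{C}.} The substitution
$u=M\tilde u$, $m=N\tilde m$, $\tilde t=M^{\gamma-1}N^{-\alpha}t$ preserves the
form of \eqref{C}, and replaces $(c_0,c_1,f)$ by
\[
\big(c_0/N,\ c_1/M^2,\ M^{-\gamma}N^\alpha f(N\,\cdot)\big).
\]
Taking $N$ and then $M$ large, we make $H$ and $B$ as close as we wish, in
$C^\infty$, to those of the homogeneous model, on a compact neighborhood of the
range of the wave just constructed. Keep $U^l$, $F$, $y_1$ and the initial
profile $m(z)$. Define $p(z)$ by following the integral curve of the perturbed
$+$eigenvector through $U^l$, parametrized by $m$. The inequality $1+\omega t>0$
persists for $0\le t\le1$, so this gives an exact simple wave, close to the
original one. It satisfies (a) and (b), and also (c) by
Lemma~\ref{lem:cont}(a). Finally, we undo the substitution and dilate $x$ and $t$
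by a common factor, so that the final time is again $1$. These operations
preserve (a)--(c).
\end{proof}

\subsection{Growing and decaying solutions}

We fix the background of Proposition~\ref{prop:wave}.

\begin{prop}\label{prop:decay}
There exist a smooth function $\kappa>0$, a number $\zeta_0>0$, and non-zero
functions $0\le F_0,F_1\in C_c^\infty(\{y+\lambda_+^l<-4\ell^l\})$, such that the
solutions of $\cL_\kappa w_i=F_i$ satisfy
\[
w_i(z)=a_ie^{\zeta_0z}+S_i(z)\quad\text{for large }z,\qquad a_0<0<a_1,
\]
where $S_0$ and $S_1$ are Schwartz functions.
\end{prop}

\begin{proof}
\textbf{Step 1: two signs at $y_1$.} Let $F_0=F$ and $F_1=F(\cdot+n\ell^l)$, with
$n$ a positive integer. Suppose first that $\kappa=0$. Then \eqref{per}, the
identity $\cL_01=0$ and uniqueness show that $w_1-w_0$ equals the constant
$n\beta^l\int F$ on $[-4\ell^l,\infty)$. For large $n$ we thus have
\begin{equation}\label{signs}
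v_0(y_1)<0<v_1(y_1).
\end{equation}
By Lemma~\ref{lem:cont}(a), there is a constant $\kappa_0>0$ such that
\eqref{signs} still holds whenever $\kappa=\kappa_0$ on $(-\infty,y_1]$. We take
such a $\kappa$, non-decreasing and equal to $k/\beta^r$ on $[y_1+\eps,\infty)$.
The constant $k$ will be large, and then $\eps$ will be small. We omit the
superscript $r$ in the rest of the proof.

\medskip\noindent\textbf{Step 2: the signs persist.} Let $w$ be $w_0$ or $w_1$.
To the right of the $+$characteristic through $(y_1,1)$ the background is
constant. Since $q_+=q_-$ at $t=0$, the values of \eqref{q} at $t=1$ satisfy
$q_-(y+\ell)=q_+(y)$ for $y\ge y_1$. Consider
\[
W(y)=\int_y^{y+\ell}q_-^2-kv(y)^2,\qquad W'=q_+^2-q_-^2-2kvv' .
\]
The $-$characteristics that end in $[y_1,y_1+\ell]$ all meet the
$+$characteristic through $(y_1,1)$. Hence the values of $q_-$ on this interval,
like $v(y_1)$, are independent of $k$ and $\eps$. Thus $W(y_1)<0$ for large $k$.
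On $[y_1,y_1+\eps]$ we have $v'=q_-+(1+\theta)\beta\kappa v$ and
$q_+=q_-+\beta\kappa v$, so $v'$ and $W'$ are bounded there independently of
$\eps$. For small $\eps$, therefore, $W<0$ on this interval. Beyond it,
$\beta\mu=kv$, and
\[
W'=(v'-\theta kv)^2-(v'-(1+\theta)kv)^2-2kvv'=-(1+2\theta)k^2v^2\le0 .
\]
Hence $kv^2\ge-W\ge c>0$ on $[y_1,\infty)$. So $v$ keeps the sign \eqref{signs}
and stays away from zero.

\medskip\noindent\textbf{Step 3: there is only one growing mode.} Put
$k_0=\theta k$ and $k_1=(1+\theta)k$. By \eqref{dal}, for large $z$,
\[
(w'-k_1w)(z+\ell)=(w'-k_0w)(z).
\]
Solving this equation on successive intervals of length $\ell$ shows that $w$ and
$w'$ grow at most exponentially. We use the Laplace transform, as is usual for
delay equations \cite{HV}. The characteristic function is
\[
P(\zeta)=(\zeta-k_1)e^{\ell\zeta}-(\zeta-k_0).
\]
For $\zeta=r+i\xi$ with $r\ge0$,
\begin{equation}\label{symb}
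|(\zeta-k_1)e^{\ell\zeta}|^2-|\zeta-k_0|^2\ge2\ell r\xi^2+k(k_0+k_1-2r).
\end{equation}
Any zero of $P$ with $r\ge0$ therefore has $r\ge k/2$, and is a fixed point of
the map $\zeta\mapsto k_1+k/(e^{\ell\zeta}-1)$. For large $k$ this map is a
contraction of $\{r\ge k/2\}$ into itself, and it preserves the real points. So
$P$ has exactly one zero $\zeta_0$ in $\{r\ge0\}$, and this zero is real,
positive and simple. By \eqref{symb} we also have
$|P(\zeta)|\ge c/(1+|\zeta|)$ on the imaginary axis, and on the part
$\ell\xi^2\ge k$ of each strip $0\le r\le R$.

Multiply $w$ by a smooth cutoff that equals $1$ near $+\infty$ and is supported
in $\{z\gg1\}$. For large $r$, the Laplace transform of the product is
$\hat G/P$, where $\hat G$ is the transform of a function $G\in C_c^\infty(\R)$.
The function $\hat G$ is entire and decays rapidly in vertical strips. We may
thus move the line of integration in the inversion formula to the imaginary axis.
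This gives $w=ae^{\zeta_0z}+S$ for large $z$, where $S$ is the inverse Fourier
transform of the Schwartz function $(\hat G/P)(i\xi)$. By \eqref{dal},
\[
v(y)=a\big((1+\theta)e^{\zeta_0\lambda_+}-\theta e^{\zeta_0\lambda_-}\big)
e^{\zeta_0y}+o(1)\qquad\text{as }y\to\infty,
\]
and the bracket is positive. By Step 2, $a$ is non-zero and has the sign of
$v(y_1)$.
\end{proof}

\subsection{Two classical solutions}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
We write $|x|$ for the distance from $x$ to $0$ in $\T$.

\medskip\noindent\textbf{Step 1: the first solution.} Choose a polynomial curve
$U^0:[0,1]\to\R\times(0,\infty)$ with $U^0(0)=U^r$, $U^0(1)=U^l$ and
$\int_0^1U^0=(0,1)$. For small $\rho>0$, modify it by $O(\rho)$ on
$\{|x|<2\rho\}$, keeping its integral, so that it is smooth on $[0,1]$ and
constant on each of $[0,\rho]$ and $[1-\rho,1]$. We fix $\rho$ so small that
$U^0$ is hyperbolic on $\{|x|\le5\rho\}$.

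As a function on $\T$, $U^0$ jumps from $U^l$ to $U^r$ at the origin. For small
$T$, replace it on $\{|x|\le\rho\}$ by $\bar U(x/T,0)$. This changes its integral
by $O(T)$, which we compensate with a multiple of a fixed bump function supported
in $(\rho,2\rho)$. Call the result $U^T$.

For small $T$, \eqref{sys} has a smooth solution in $\T\times[0,T]$ with initial
value $U^T$ and positive density. On $\{|x|\le9\rho/10\}$ it is
$\bar U(x/T,t/T)$. On $\{\rho/10\le|x|\le4\rho\}$ it is given by local existence
for hyperbolic systems. On $\{|x|\ge3\rho\}$ it is given by the
Cauchy--Kovalevskaya theorem, since $f$ is analytic. The last two pieces exist,
with bounded derivatives, for a time independent of $T$. The overlaps lie in the
hyperbolic region, so the pieces agree there. As $p$ has mean zero, we obtain a
periodic solution $(\bar u,\bar m)$ of the two equations in \eqref{emfg}, and
$m_0:=\bar m(\cdot,0)$ is a smooth positive probability density.

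Fix $N>4/\rho$, independent of $T$, so large that
$\big(B_p(U^T)(e^{Nx})_x\big)_x\ge1$ on $[\rho/2,1-\rho/2]$. Call
$\mathsf w\in C^\infty(\T)$ \emph{admissible} if it is a constant multiple of
$e^{Nx}$ on this interval. Fix a small $T$, and let $\mathsf w$ range over a small
neighborhood of $0$ in a finite-dimensional space of admissible functions. Then
the equations with initial values $(\bar u(\cdot,0)+\mathsf w,\,m_0)$ have a
smooth solution up to time $T$, which depends smoothly on $\mathsf w$. This
follows from hyperbolic stability on $\{|x|\le4\rho\}$ and from the
Cauchy--Kovalevskaya theorem on $\{|x|\ge3\rho\}$.

If $\mathsf w=e^{Nx}$ on $[\rho/2,1-\rho/2]$, then, on $\{|x|\ge2\rho/3\}$, the
first variations of $u$ and $m$ at time $T$ in the direction $\mathsf w$ are
\[
e^{Nx}+O(T)\qquad\text{and}\qquad T\big(B_p(U^T)(e^{Nx})_x\big)_x+O(T^2).
\]
By finite speed of propagation they do not depend on the values of $\mathsf w$ in
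$\{|x|<\rho/2\}$, and both are positive for small $T$. On $\{|x|\le2\rho/3\}$,
which we identify with an interval around $0$, the first variations at time $T$
are $v(x/T)$ and $T^{-1}\mu(x/T)$, where $w(z)=\mathsf w(Tz)$. We use these
relations to define $v(y)$ and $\mu(y)$ on the whole circle of length $1/T$.

\medskip\noindent\textbf{Step 2: gluing on the left.} For $\tau\in[0,1]$, let
$w_\tau=(1-\tau)w_0+\tau w_1$, and define $F_\tau$, $a_\tau$, $S_\tau$ in the
same way. For $y\le y_l:=-\lambda_+^l$, \eqref{dal} gives
\[
v_\tau'(y)=w_\tau'(y+\lambda_-^l)+(1+\theta^l)\beta^l\mu_\tau(y),\qquad
w_\tau'(y+\lambda_+^l)=w_\tau'(y+\lambda_-^l)+\beta^l\mu_\tau(y),
\]
where $\mu_\tau=\kappa v_\tau+F_\tau$. Induction over intervals of length
$\ell^l$ shows that $v_\tau$, $v_\tau'$ and $\mu_\tau$ are non-negative for
$y\le y_l$. Since $F_0,F_1\not\equiv0$, we also have $v_\tau,\mu_\tau\ge c$ on
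$[y_l-3\ell^l,y_l]$, uniformly in $\tau$. Let $\chi_l$ be smooth, equal to $1$
for $z\le-3\ell^l$ and to $0$ for $z\ge-2\ell^l$. With $z_2=\rho/(8T)$, set
\begin{equation}\label{left}
w(z)=\Gamma w_\tau(z)+\chi_l(z)e^{N(1+Tz)}\qquad\text{for }z\le z_2 .
\end{equation}
By \eqref{pos}, the second term contributes positively to $v$ and $\mu$ for
$y\le y_l-3\ell^l$. On $[y_l-3\ell^l,y_l]$ its contribution is bounded uniformly
in $T$. We fix $\Gamma$, independent of $T$ and $\tau$, so large that $v,\mu>0$
for $y\le y_l$. For small $T$ we have $\mathsf w(x)=e^{N(1+x)}$ when
$x\le-\rho/2$.

\medskip\noindent\textbf{Step 3: gluing on the right.} Since $a_0<0<a_1$, for
small $T$ we can choose $\tau$ with
\[
\Gamma a_\tau e^{\zeta_0z_2}=T^4 .
\]
We fix three smooth functions, independent of $T$:
\begin{itemize}
\item $\Psi$, with $\Psi(z)=e^{\zeta_0z}$ for $z\le0$, $\Psi''>0$ everywhere, and
$\Psi''=1$ for large $z$;
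\item $\chi_r$, equal to $1$ for $x\le\rho/3$ and to $0$ for $x\ge\rho/2$;
\item $\Xi$, with $\Xi=0$ for $x\le\rho/4$, $\Xi''>0$ for $x>\rho/4$, and
$\Xi=e^{Nx}$ for $x\ge\rho/2$.
\end{itemize}
The last one exists because $N\rho>4$, so that the tangent line to $e^{Nx}$ at
$\rho/2$ is negative at $\rho/4$. Set
\begin{equation}\label{right}
w(z)=\chi_r(Tz)\big(T^4\Psi(z-z_2)+\Gamma S_\tau(z)\big)+\Xi(Tz)
\qquad\text{for }z\ge z_2-\ell^r .
\end{equation}
This agrees with \eqref{left} on $[z_2-\ell^r,z_2]$. The two formulas thus define
an admissible $\mathsf w$, equal to $e^{Nx}$ on $[\rho/2,1-\rho/2]$.

For $z\ge z_2-\ell^r$, the function $S_\tau$ and its derivatives are smaller than
any power of $T$, whereas $\Psi,\Psi',\Psi''\ge c$ at $z-z_2$. Hence $w,w',w''>0$
as long as $Tz\le\rho/3$. For $x=Tz\in[\rho/3,\rho/2]$, the first term of
\eqref{right} is $O(T^2)$ in $C^2$ as a function of $x$, whereas
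$\Xi,\Xi',\Xi''\ge c$. So $w,w',w''>0$ for all $z\ge z_2-\ell^r$. By \eqref{pos},
$v,\mu>0$ for $y\ge y_r:=z_2-\lambda_+^r$.

We have now imposed all our restrictions on $T$, and we fix it. Let
$I=[y_l,y_r]$. The values of $v$ and $\mu$ on $I$ depend only on $w$ in
$[-\ell^l,z_2]$, where $w=\Gamma w_\tau$. Therefore, on the circle,
\begin{equation}\label{kernel}
\mu=\kappa v\ \text{ on }I,\qquad v>0\ \text{ and }\ \mu>0
\ \text{ outside the interior of }I .
\end{equation}

\medskip\noindent\textbf{Step 4: simple zeros.} By Lemma~\ref{lem:cont}(b) and
compactness, there are finitely many solutions $w^j$ of $\cL_\kappa w^j=0$ such
that the $v^j$ have no common zero in $I$. Cutting them off outside a
neighborhood of $[-\ell^l,z_2]$ makes them admissible, and changes nothing on
$I$. For small $\xi$, the function $w+\sum\xi_jw^j$ still satisfies
\eqref{kernel}. The map $(y,\xi)\mapsto v(y)+\sum\xi_jv^j(y)$ is a submersion for
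$y\in I$. By Sard's theorem, for almost every $\xi$ its zeros in $y$ are simple.
We may therefore assume that $v$ has finitely many zeros
$\hat y_1,\dots,\hat y_n$, all simple. By \eqref{kernel}, they are also the zeros
of $\mu$, and they are simple for $\mu$.

\medskip\noindent\textbf{Step 5: the second solution.} By
Lemma~\ref{lem:cont}(a) and the same cutoff, there are admissible functions
$\hat{\mathsf w}_1,\dots,\hat{\mathsf w}_n$ with
$\cL_\kappa\hat w_j(\hat y_i)=\delta_{ij}$. For small
$(\eps,\xi)\in\R\times\R^n$, let $(u,m)$ be the solution from Step 1 with initial
values
\[
u(\cdot,0)=\bar u(\cdot,0)+\eps\Big(\mathsf w+\sum_j\xi_j\hat{\mathsf w}_j\Big),
\qquad m(\cdot,0)=m_0 .
\]
The functions
\[
v^{\eps,\xi}(y)=\frac{(u-\bar u)(Ty,T)}{\eps},\qquad
\mu^{\eps,\xi}(y)=\frac{T\,(m-\bar m)(Ty,T)}{\eps}
\]
extend smoothly to $\eps=0$, and equal $v$ and $\mu$ at $(\eps,\xi)=(0,0)$. Each
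of them thus has exactly $n$ zeros, which are simple and close to the $\hat y_i$.
Let $\hat y_i(\eps,\xi)$ be those of $v^{\eps,\xi}$, and put
\[
\Theta_i(\eps,\xi)=\big(\mu^{\eps,\xi}-\kappa v^{\eps,\xi}\big)
\big(\hat y_i(\eps,\xi)\big).
\]
Since $\mu-\kappa v$ vanishes identically near $\hat y_i$, we have
$\Theta(0,0)=0$ and $\partial_{\xi_j}\Theta_i(0,0)=\delta_{ij}$. By the implicit
function theorem, there are arbitrarily small $\eps\ne0$ and $\xi$ with
$\Theta(\eps,\xi)=0$. For these values, $u-\bar u$ and $m-\bar m$ have, at time
$T$, the same simple zeros and the same sign elsewhere. Consequently
\[
\phi(x)=\frac{u(x,T)-\bar u(x,T)}{\log m(x,T)-\log\bar m(x,T)}
\]
extends to a smooth positive function on $\T$. The terminal cost
\[
g(x,r)=\bar u(x,T)+\phi(x)\log\frac{r}{\bar m(x,T)},\qquad r>0,
\]
satisfies (D). Both $(\bar u,\bar m)$ and $(u,m)$ solve \eqref{emfg} with the
data $(m_0,g)$, and $m\not\equiv\bar m$.
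\end{proof}

\end{document}
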